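# Nearly Width-Free Global Optimality in Decentralized Multi-Agent Reinforcement Learning with Nonsmooth Actors

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh et al. recently bounded the optimality gap of a decentralized actor-critic method aided by a foundation model (FM). Their bound needs on the order of $\epsilon^{-5}$ samples, and it keeps error floors from the FM and the critic's width. Methods with the optimal rate $\epsilon^{-2}$ are known under the same compatibility condition, but they require a Lipschitz score function, which ReLU actors lack.

We give a decentralized algorithm that exchanges at most two scalars per episode in each consensus round and does not need a differentiable actor. Its last iterate comes within $\epsilon$ of the compatibility floor after $\widetilde O(d/\epsilon^2)$ episodes, and no other floor remains. Here $d$ is the dimension of one additive block of one actor. For a one-hidden-layer ReLU head it is the input dimension, and the width enters only through a logarithm. We also prove a matching $\Omega(d/\epsilon^2)$ lower bound. The algorithm runs in polynomial time when the actor is smooth on average, and without such a condition exponential time is necessary.

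## 1 Introduction

**1) Background and Motivations:** Devices in a random access network share a channel without a scheduler, so their transmission policies are naturally trained by decentralized multi-agent reinforcement learning (MARL). Oh, Zhang, Velasquez, Bastian and Liu [1] study $K$ devices that average their rewards by consensus and use critics built on a frozen FM. With $N_T$ updates, batch size $N_B$ and $G$ consensus rounds, their Theorem 1 bounds the optimality gap by the order of

$$
\underbrace{N_T^{-1}}_{(a)}+\underbrace{K^{3/2}(1-\nu^{K-1})^G}_{(b)}+\underbrace{\sqrt K\big(BN_B^{-1/4}+B^{4/3}M_w^{-1/12}\big)}_{(c)}+\underbrace{\sqrt{\epsilon_{\rm bias}}}_{(d)}+\underbrace{\sqrt K\Big(\epsilon^{\rm FM}_{\rm est}+\epsilon^{\rm FM}_{\rm approx}+\frac{\epsilon_{\rm critic}}{\sqrt{N_B}}\Big)}_{(e),(f),(g)} .
$$

We have omitted depth and logarithmic factors. Here $\nu$ is the smallest consensus weight, $M_w$ is the width, and $B$ is the critic's projection radius. Terms (a) and (c) together call for about $\epsilon^{-5}$ samples.

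**2) Learning with Nonsmooth Actors:** Variance reduction gives the rate $\epsilon^{-2}$ when gradients at nearby weights are close. The hypotheses of [1] bound the score but give it no modulus of continuity, and the actors there are ReLU networks, whose scores jump. Uniform convergence over all weights avoids smoothness, but it costs a factor equal to the total number of weights in the system. We ask whether the optimal rate is possible without smoothness, without that factor, and without sharing models.

**3) Our Approach and Contributions:** The return is smooth in the logits even when it is not smooth in the weights. Its linearization in the logits is a sum of separate terms, one for each device, or one for each neuron of a shallow head. We track each term as a whole function and optimize it locally.

- We keep terms (a) and (d) and remove the other five, using $\widetilde O(d/\epsilon^2)$ episodes and logarithmically many consensus rounds per update (Theorem 1). Nothing is assumed about the FM or the critic.
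- The factor $d$ is at most the size of one block. If the actor is Hölder smooth on average, with any exponent, gradient steps suffice and the running time is polynomial.
- Under our assumptions, the factor $d$ is necessary, and so is exponential computation in the fully nonsmooth case (Theorem 2).

## 2 Related Work

**1) Decentralized MARL with Neural Networks:** The analysis in [1] builds on Zhang et al. [2], where critics are exchanged. Wang et al. [3] later treated localized critics. They assume a smooth objective and use $O(\epsilon^{-6})$ transitions to reach a floor that includes the critic error.

**2) Global Convergence of Policy Gradient Methods:** The compatibility condition comes from Agarwal et al. [4]. Under it, or under gradient domination, the single-agent rate $\widetilde O(\epsilon^{-2})$ is known [5, 6, 7]. The weakest regularity among these is that of Cesani et al. [7], who need the score to be Lipschitz in mean square at every state. These bounds are dimension-free and are preferable when that condition holds. Smoothness of the objective alone gives $\widetilde O(\epsilon^{-3})$ [8]. For Hölder scores, [9] obtains $O(\epsilon^{-3-1/\beta_0})$, where $\beta_0\le1$ is a smoothness exponent.

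**3) Surrogate Objectives and Nonsmooth Optimization:** Surrogates that are linear in the policy or its logits appear in [10, 11]. The closest idea to ours is variance-reduced conservative policy iteration [12], which also tracks a surrogate function. It is centralized, outputs mixtures of policies, and needs coverage and policy completeness for global optimality.

Our estimator combines the SARAH/SPIDER recursion [13] with the balance heuristic [14]. Paczolay et al. [15] used such mixture weights for policy gradients. Lemma 2 is a form of Ekeland's argument [16], and our lower bound adapts the hidden-cone construction of Kornowski and Shamir [17]. What is new here is the blockwise tracking bound, its use for nondifferentiable actors under scalar consensus, and the lower bounds under compatibility.

## 3 System Model and Problem Formulation

### 3.1 Network and Sampling Model

Device $k\in\{1,\dots,K\}$ has a finite action set and a local reward $r_k(s,a)$, where $a$ is the joint action. The state $s$ includes the devices' history buffers. Each device's actor and critic depend only on the part of $s$ that it observes. All functions are measurable.

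Let $\gamma\in(0,1)$, $H=(1-\gamma)^{-1}$ and $\bar r=K^{-1}\sum_kr_k$. The objective is $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\bar r(s_t,a_t)$, from a fixed initial law. We write $\nu_\pi$ for the normalized discounted occupancy and $\mathrm{Adv}_\pi$ for the advantage.

After each step the system restarts with probability $1-\gamma$, and every device sees the restart. An *episode* is the segment between two restarts. Its length $L$ is geometric with mean $H$. The restart kernel is explicit in [2], though not in [1]. It makes $\nu_\pi$ the stationary distribution of the sampled chain.

In one consensus round, the devices multiply the vector of their local values by a matrix $\mathbf C$ supported on the communication graph.

### 3.2 Actor Model

The weights $\theta\in\mathbb R^p$ are split into blocks $\theta^j\in\mathbb R^{d_j}$. Device $k$ owns the blocks $j\in I_k$ and independently samples

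$$
\pi_{k,\theta}(a_k|s)\ \propto\ \exp\Big(\sum_{j\in I_k}f_j(\theta^j;s,a_k)\Big).
$$

We write $\theta$ for $\pi_\theta$ in $J$, $\nu$ and $\mathrm{Adv}$, and $f_j(u)$ for the function $f_j(u;\cdot,\cdot)$. Two cases matter most.

- **General actors.** Any actor with positive probabilities, including a deep softmax network, has this form with one block per device and $f_k=\log\pi_k$.
- **ReLU heads.** Let $x_k(s)\in\mathbb R^{N_e}$ have norm at most one, for example a frozen FM embedding. Each of the $M_w$ neurons is a block, with $f_j(u;s,a_k)=M_w^{-1/2}c_{j,a_k}\mathsf{ReLU}(\langle u,x_k(s)\rangle+\zeta_j)$. The offsets $\zeta_j$ and output weights $|c_{j,a_k}|\le1$ are not trained.

## 4 Decentralized MARL by Blockwise Surrogate Tracking

The algorithm uses constants $r_{\max},M_g,d,\lambda,\kappa,L_\psi,\beta$, defined in Section 4.3. In the algorithm and its analysis, we rescale rewards and weights so that

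$$r_{\max}H=1,\qquad 2M_gH=1.$$

### 4.1 Surrogates and Their Estimators

For $j\in I_k$ and a function $\varphi(s,a_k)$, define

$$
Q_{j,\theta}(\varphi)=H\,\mathbb E_{\nu_\theta}[\mathrm{Adv}_\theta\,\varphi],\qquad
[\varphi]_\theta=\sum_{t<L}\Big(\varphi(s_t,a_{k,t})-\sum_{a}\pi_{k,\theta}(a|s_t)\varphi(s_t,a)\Big).
$$

Let $V_k$ be device $k$'s critic, clipped to $[-1,1]$. For an episode, put $Y_k=\sum_{t<L}r_k(s_t,a_t)-V_k(s_0)$ and $Y=K^{-1}\sum_kY_k$. Each summand of $[\varphi]_\theta$ has mean zero given the past, so it is uncorrelated with the baseline and with earlier rewards. This gives the policy gradient identity

$$Q_{j,\theta}(\varphi)=\mathbb E_\theta\big[Y[\varphi]_\theta\big].\tag{1}$$

For two weight vectors $\theta,\theta'$, let

$$z_k=\sum_{t<L}\log\frac{\pi_{k,\theta'}(a_{k,t}|s_t)}{\pi_{k,\theta}(a_{k,t}|s_t)},\qquad z=\sum_kz_k.$$

The likelihood ratio of the episode is $e^z$. Define

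$$W(\varphi;z)=\frac{[\varphi]_{\theta'}}{1+e^{-z}}-\frac{[\varphi]_\theta}{1+e^{z}}.$$

A change of measure in (1) gives

$$Q_{j,\theta'}(\varphi)-Q_{j,\theta}(\varphi)=(\mathbb E_\theta+\mathbb E_{\theta'})\big[Y\,W(\varphi;z)\big].\tag{2}$$

Only the scalars $Y$ and $z$ involve other devices.

### 4.2 Algorithm Design

Stage $i=0,1,\dots$ has accuracy level $\eta=2^{1-i}$. For an absolute constant $C_0\ge4$, set

$$T=\lceil C_0\kappa^2/\eta\rceil,\qquad q=\lceil\kappa/\eta\rceil,\qquad \tau=\eta/(C_0\kappa).$$

There are two local search rules. The *exhaustive rule* uses radius $\rho=\tau/p$. The *gradient rule* uses $\rho=\min\{\tau/p,(\tau/(2pHL_\psi))^{1/\beta}\}$. In both cases, set

$$h=\tau\rho/p,\qquad D=3d\log(12T/h),\qquad N_b=\lceil C_0^2Dq\rceil,\qquad N_B=qN_b,$$

and let $G$ be the least positive integer with $K\lambda^G\le N_B^{-1/2}$.

> **Algorithm 1 (one stage).** Freeze the critics and call the current weights $\theta_0$. For $n=0,\dots,T-1$, each device $k$ does the following.
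>
> 1. **Refresh, if $q$ divides $n$.** Play $N_B$ episodes with $\theta_n$. For each episode, run $G$ consensus rounds on $Y_k$ to get $\tilde Y_k$. For $j\in I_k$, set
> $$\hat Q_{j,n}(\varphi)=N_B^{-1}\sum_{\rm episodes}\tilde Y_k[\varphi]_{\theta_n}.$$
> 2. **Track, otherwise.** Play $N_b$ episodes with $\theta=\theta_{n-1}$ and $N_b$ with $\theta'=\theta_n$. For each episode, run $G$ rounds on $(Y_k,Kz_k)$ to get $(\tilde Y_k,\tilde z_k)$. For $j\in I_k$, set
> $$\hat Q_{j,n}(\varphi)=\hat Q_{j,n-1}(\varphi)+N_b^{-1}\sum_{\rm episodes}\tilde Y_kW(\varphi;\tilde z_k).$$
> 3. **Search locally.** For each $j\in I_k$, define
> $$\Phi_j(u)=\hat Q_{j,n}\big(f_j(u)-f_j(\theta_n^j)\big)-19\|u-\theta_n^j\|^2.$$
> Start at $u=\theta_n^j$. While $\|u-\theta_n^j\|<1$ and some candidate $v$ has $\Phi_j(u+v)>\Phi_j(u)+\tau\rho/p$, replace $u$ by $u+v$. Then set $\theta_{n+1}^j=u$.

Under the exhaustive rule, the candidates are all $v\in h\mathbb Z^{d_j}$ with $\|v\|\le\rho$.

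Under the gradient rule, let $g=\hat Q_{j,n}(\psi_j(u))-38(u-\theta_n^j)$, where $\psi_j$ is the gradient proxy of Condition S below and $\hat Q$ acts coordinatewise. The only candidate is $\rho g/\|g\|$, rounded toward zero to $h\mathbb Z^{d_j}$. It is $0$ if $g=0$.

A device represents $\hat Q_{j,n}$ by storing its own data since the last refresh. The local search uses no new samples and no communication. Critics may be retrained in any way between stages.

### 4.3 Theoretical Performance Analysis

**Assumption 1 (Bounded Reward).** $|r_k|\le r_{\max}$ for all $k$.

**Assumption 2 (Lipschitz Blocks).** Each $f_j(\cdot\,;s,a_k)$ has one-sided directional derivatives and is $M_j(s)$-Lipschitz, with $\sum_jM_j(s)^2\le M_g^2$ for all $s$.

Let $d\ge1$ be any number with $\sum_jd_jM_j(s)^2\le dM_g^2$ for all $s$. The choice $d=\max_jd_j$ always works.

For differentiable general actors, Assumption 2 follows from the joint score bound of [1], because the devices' weights and actions can be varied independently. For ReLU heads it holds with $M_g=\sqrt K$ and $d=N_e$.

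**Assumption 3 (Consensus Matrix).** $\mathbf C$ is doubly stochastic and $\lambda=\|\mathbf C-\mathbf 1\mathbf 1^\top/K\|_2<1$.

On a connected graph this follows from Assumption 4 of [1].

Let $\ell'_\theta(w)$ be the one-sided derivative of $\log\pi_\theta(a|s)$ in direction $w$. Lemma 1(a) and dominated convergence give $J'(\theta;w)=H\,\mathbb E_{\nu_\theta}[\mathrm{Adv}_\theta\,\ell'_\theta(w)]$.

**Assumption 4 (Compatibility).** There are a policy $\pi^*$ and constants $\sigma>0$ and $\epsilon_{\rm bias}\ge0$ such that every $\theta$ has a direction $w$ with

$$J'(\theta;w)\ge H\sigma\|w\|^2,\qquad \mathbb E_{\nu_{\pi^*}}\big[(\mathrm{Adv}_\theta-\ell'_\theta(w))^2\big]\le\epsilon_{\rm bias}.$$

Call $w$ a *ridge direction* if it minimizes $\mathbb E_{\nu_\theta}[(\mathrm{Adv}_\theta-\ell'_\theta(w))^2]+\sigma\|w\|^2$. Optimality along the ray through $w$ gives

$$J'(\theta;w)=H\big(\mathbb E_{\nu_\theta}[\ell'_\theta(w)^2]+\sigma\|w\|^2\big),\tag{3}$$

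so a ridge direction always satisfies the first inequality. For a differentiable actor it equals $(1-\gamma)\mathbf F(\theta)^{-1}\nabla J(\theta)$, where $\mathbf F$ is the regularized Fisher matrix of [1]. Thus Assumption 5 of [1] implies ours. At a kink, we read that assumption with one-sided derivatives.

The last condition is optional and serves only to make the search fast.

**Condition S (Smoothness on Average).** There are $\beta\in(0,1]$, $L_\psi>0$ and locally computable vectors $\psi_j(u;s,a_k)$ of norm at most $M_j(s)$ such that, in the rescaled units, for all $\theta,j,v$,

$$\mathbb E_{\nu_\theta}\big|f_j(\theta^j+v)-f_j(\theta^j)-\langle\psi_j(\theta^j),v\rangle\big|\le L_\psi\|v\|^{1+\beta}.$$

Hölder gradients satisfy it. So do ReLU heads whose pre-activations have uniformly bounded densities, with $\beta=1$ and $\psi_j$ given by backpropagation. In that case the remainder is $O(\|v\|)$ and is nonzero with probability $O(\|v\|)$. Fresh uniform offsets $\zeta_j$ at each step, counted as part of the state, give such densities.

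**Theorem 1.** *Let Assumptions 1–4 hold, and put $\kappa=\max\{1,4HM_g^2/\sigma\}$. Run Algorithm 1 with a sufficiently large absolute constant $C_0$ and arbitrary critics. Use the exhaustive rule, or the gradient rule if Condition S holds. After any total number $N_T\ge1$ of updates,*

$$
\mathbb E\big[J(\pi^*)-J(\theta_{N_T})\big]\le\underbrace{\frac{5C_0\,r_{\max}H\kappa^2}{N_T}}_{(a)}+\underbrace{H\sqrt{\epsilon_{\rm bias}}}_{(d)}.
$$

*For $\epsilon\in(0,1)$, the expected gap is at most $\epsilon r_{\max}H+H\sqrt{\epsilon_{\rm bias}}$ after $O(\kappa^2/\epsilon)$ updates and*

$$O\big(\kappa^3\,d\,\iota/\epsilon^2\big)\ \text{episodes}.$$

*Here $\iota=\log(2p\kappa/\epsilon)$ for the exhaustive rule, and $\iota=\beta^{-1}\log(2p\kappa H(1+L_\psi)/\epsilon)$ for the gradient rule. Each update uses $O(\log(2K\kappa d\iota/\epsilon)/(1-\lambda))$ consensus rounds.*

*With the gradient rule and fixed $\beta$, the expected number of arithmetic operations and model evaluations is polynomial in $p,\kappa,H,L_\psi,1/\epsilon,1/(1-\lambda)$ and the number of local actions.*

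*Proof Sketch.* The block surrogates add up to the change in $J$, up to a quadratic error (Lemma 1). Compatibility turns the absence of local improvement into a global guarantee (Lemma 2). Each surrogate must be accurate only over its own block, and the errors add in squares (Lemma 3). A long step then increases $J$, while a short step certifies a small gap (Lemma 4). Appendix A gives the full proof. ∎

Three points explain what Theorem 1 adds.

**First**, the sample complexity of [1] drops from $\epsilon^{-5}$ to $\epsilon^{-2}$, and the FM and critic floors disappear. This requires a different algorithm, in which the critic is only a baseline and one extra scalar is exchanged.

**Second**, the total number of weights appears only in $\iota$. For ReLU heads, $p=KM_wN_e$ but $d=N_e$. For deep actors trained in every layer, $d$ is the size of one actor. Apart from logarithms, $K$ affects the episode count only through $\kappa$.

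**Third**, the exponent of $\epsilon$ does not depend on the Hölder exponent, and $L_\psi$ enters the episode count only logarithmically. A rough actor therefore costs computation but few additional samples.

## 5 Lower Bounds

**Theorem 2.** *There are absolute constants $M_g,c_0>0$ with the following property. For $d\ge64$ and $0<\epsilon\le c_0$, consider the instances of Assumptions 1–4 with $K=1$, one block of dimension $d$, $\gamma=1/2$ and $r_{\max}=\sigma=1$. Suppose that on each instance an algorithm returns $\hat\theta$ with*

$$\mathbb E[J(\pi^*)-J(\hat\theta)]\le H\sqrt{\epsilon_{\rm bias}}+\epsilon.$$

1. *It needs at least $c_0d/\epsilon^2$ episodes, even if it knows the actor, may play any policy, and has unlimited computation.*
2. *If it accesses the actor only through queries that return $\pi_\theta$ and, where it exists, its Jacobian, then it needs at least $e^{d/16}/4-1$ queries, even if it knows the environment.*

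*Both claims remain true on the subclass with $\epsilon_{\rm bias}=0$ and $J(\pi^*)=\max_\theta J(\theta)$. They also remain true on the subclass where $\pi^*$ is optimal among all policies and $w$ is a ridge direction.*

The proof is in Appendix B. Adding inert blocks or devices extends the result to larger systems, so Theorem 1 is optimal in $d$ and $\epsilon$ up to a logarithm. Taking $d=p$ shows that a guarantee which ignores the block structure must pay for all $p$ weights.

The hard actors have large action sets and are not ReLU heads. We do not claim that the factor $N_e$ is necessary for that particular architecture, or that the dependence on $\kappa$ is optimal.

## 6 Conclusion

Tracking block surrogates gives decentralized MARL the optimal sample rate for nondifferentiable actors. The cost depends on the dimension of one block, and only the compatibility floor remains. It is open whether a decentralized method can attain the same rate, nearly independently of the width, when several ReLU layers are trained together.

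## Appendix A: Proof of Theorem 1

We use the rescaled units. Rescaling the weights by a factor $\alpha$ divides $M_g$ by $\alpha$ and $\sigma$ by $\alpha^2$, and rescaling the rewards changes neither. So $\kappa$ is unchanged. The letter $C$ denotes absolute constants that do not depend on $C_0$.

For an episode, put $\xi=1+L/H$ and $m_j=2\sum_{t<L}M_j(s_t)$. Since $\mathbb EL^i\le i!H^i$, under every policy

$$\mathbb E\xi^2\le5,\qquad\mathbb E\xi^3\le16,\qquad\mathbb E\xi^6\le C.$$

We have $|Y_k|\le\xi$. Minkowski's inequality gives

$$\sum_jm_j^2\le\xi^2,\qquad\sum_jd_jm_j^2\le d\,\xi^2.\tag{4}$$

Call $\varphi$ *$j$-admissible* if $|\varphi(s,a_k)|\le M_j(s)$ everywhere. In that case $|[\varphi]_\theta|\le m_j$.

**Lemma 1.** *Let $\Delta=\theta'-\theta$.*

*(a) $\big|J(\theta')-J(\theta)-\sum_jQ_{j,\theta}(f_j(\theta'^j)-f_j(\theta^j))\big|\le17\|\Delta\|^2$.*

*(b) If each $\varphi_j$ is $j$-admissible, then $|W(\varphi_j;z)|\le\xi m_j\|\Delta\|$, and*

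$$\Big(\sum_j|Q_{j,\theta'}(\varphi_j)-Q_{j,\theta}(\varphi_j)|^2\Big)^{1/2}\le32\|\Delta\|.$$

*(c) $J$ is $5$-Lipschitz.*

*Proof.* Let $\delta_k(s,a)$ be the change in device $k$'s logit, and let $\bar\delta_k(s)=\max_a|\delta_k(s,a)|$. By Cauchy–Schwarz, $\sum_k\bar\delta_k\le M_g\|\Delta\|=\|\Delta\|/(2H)$.

Device $k$'s one-step log-ratio is $\delta_k-\log\mathbb E_{\pi_{k,\theta}}e^{\delta_k}$. Its absolute value is at most $2\bar\delta_k$. By Hoeffding's lemma, it is within $\bar\delta_k^2/2$ of $\delta_k-\mathbb E_{\pi_{k,\theta}}\delta_k$. Summing over devices and steps,

$$\sum_k|z_k|\le\xi\|\Delta\|,\qquad\Big|z-\sum_j[f_j(\theta'^j)-f_j(\theta^j)]_\theta\Big|\le\frac{\xi\|\Delta\|^2}{8}.\tag{5}$$

(a) The mean of the baseline does not depend on the policy, so $J(\theta')-J(\theta)=\mathbb E_\theta[Y(e^z-1)]$. Since $|e^z-1-z|\le z^2(1+e^z)/2$,

$$\big|J(\theta')-J(\theta)-\mathbb E_\theta[Yz]\big|\le\tfrac12(\mathbb E_\theta+\mathbb E_{\theta'})[\xi^3]\,\|\Delta\|^2\le16\|\Delta\|^2.$$

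Now use (5) and (1), at a further cost of $5\|\Delta\|^2/8$.

(b) Interpolate the logits linearly. The $\ell_1$ speed of device $k$'s policy is the mean absolute deviation of $\delta_k$, which is at most $\bar\delta_k\le\|\Delta\|/2$. Hence $|[\varphi_j]_{\theta'}-[\varphi_j]_\theta|\le m_j\|\Delta\|/4$. The bound on $W$ follows from (5) and

$$W(\varphi_j;z)=\tanh(z/2)[\varphi_j]_{\theta'}+\frac{[\varphi_j]_{\theta'}-[\varphi_j]_\theta}{1+e^z}.$$

By (2) and (4), the norm in (b) is at most $(\mathbb E_\theta+\mathbb E_{\theta'})[\xi^3]\|\Delta\|\le32\|\Delta\|$.

(c) Apply (5) to $J(\theta')-J(\theta)=(\mathbb E_\theta+\mathbb E_{\theta'})[Y\tanh(z/2)]$. ∎

Define the excess gap $\mathrm{ex}(\theta)=J(\pi^*)-J(\theta)-H\sqrt{\epsilon_{\rm bias}}$. It may be negative.

**Lemma 2.** *Let $0<\rho\le1$ and $I=\max_{\|v\|\le\rho}J(\theta+v)-J(\theta)$. Then $\mathrm{ex}(\theta)\le2\kappa I/\rho$.*

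*Proof.* Fix $c>I/\rho$. Let $\tilde\theta$ maximize $J(\cdot)-c\|\cdot-\theta\|$ over the closed ball of radius $\rho$ around $\theta$. Boundary points have value less than $J(\theta)$, so $\tilde\theta$ is interior. Therefore $J'(\tilde\theta;w)\le c\|w\|$ for every $w$.

The direction given by Assumption 4 at $\tilde\theta$ thus has $\|w\|\le c/(H\sigma)$. The performance difference identity [10] states that $J(\pi^*)-J(\tilde\theta)=H\,\mathbb E_{\nu_{\pi^*}}\mathrm{Adv}_{\tilde\theta}$. Together with $|\ell'_{\tilde\theta}(w)|\le2M_g\|w\|$, it yields

$$\mathrm{ex}(\tilde\theta)\le2HM_g\|w\|\le2M_gc/\sigma\le\kappa c.$$

Hence $\mathrm{ex}(\theta)\le\kappa c+I$. Let $c$ decrease to $I/\rho$. ∎

Fix a stage and write $\Delta_n=\theta_{n+1}-\theta_n$. Each block moves by at most $2$ per update. So all points examined for block $j$ lie in

$$\mathcal U_j=\{u\in\theta_0^j+h\mathbb Z^{d_j}:\|u-\theta_0^j\|\le4T\}.$$

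Let $\mathcal F_j$ contain the functions $(f_j(u')-f_j(u))/\|u'-u\|$ for distinct $u,u'\in\mathcal U_j$. For the gradient rule, add $\langle\psi_j(u),y\rangle$ for $u\in\mathcal U_j$ and $y$ in a $1/2$-net of the unit sphere of size at most $5^{d_j}$.

These functions are $j$-admissible and are determined at the start of the stage. There are at most $(12T/h)^{3d_j}$ of them. Define

$$\mathcal E_{j,n}=\max_{\varphi\in\mathcal F_j}|\hat Q_{j,n}(\varphi)-Q_{j,\theta_n}(\varphi)|,\qquad\mathcal E_n^2=\sum_j\mathcal E_{j,n}^2.$$

**Lemma 3.** *With $n_0=q\lfloor n/q\rfloor$,*

$$\mathbb E\,\mathcal E_n^2\le CD\Big(\frac1{N_B}+\frac1{N_b}\sum_{l=n_0}^{n-1}\mathbb E\|\Delta_l\|^2\Big).$$

*Proof.* *Sampling error.* Keep the actual iterates and episodes, but replace $(\tilde Y_k,\tilde z_k)$ by $(Y,z)$ in the formula for $\hat Q_{j,n}$. By (1) and (2), the conditional means of the episode terms sum to $Q_{j,\theta_n}$. The error is therefore a sum of martingale differences $X_i\in\mathbb R^{\mathcal F_j}$, one per episode.

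For $r\ge2$, martingale differences satisfy $\mathbb E\|\sum_iX_i\|_r^2\le(r-1)\sum_i\mathbb E\|X_i\|_r^2$ [18]. Take $r=3d_j\log(12T/h)$, so that $\|\cdot\|_\infty\le\|\cdot\|_r\le e\|\cdot\|_\infty$. Then

$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le3e^2d_j\log(12T/h)\sum_i\mathbb E\|X_i\|_\infty^2.$$

A refresh episode has $\mathbb E\|X_i\|_\infty^2\le4\mathbb E[\xi^2m_j^2]/N_B^2$. By Lemma 1(b), a tracking episode for $\Delta_l$ has $\mathbb E\|X_i\|_\infty^2\le4\mathbb E[\xi^4m_j^2\|\Delta_l\|^2]/N_b^2$.

Sum over $j$ using the second inequality in (4). The length of a tracking episode is independent of $\Delta_l$, so the total is within the stated bound.

*Consensus error.* Put $\chi=K\lambda^G$. Assumption 3 and (5) give

$$|\tilde Y_k|\le\xi,\qquad|\tilde Y_k-Y|\le\chi\xi,\qquad|\tilde z_k-z|\le\chi\xi\|\Delta_l\|.$$

Also $|\partial_zW(\varphi;z)|\le m_j/2$ for every real $z$. So the replacement above changes a refresh summand by at most $\chi\xi m_j$, and a tracking summand by at most $2\chi\xi^2m_j\|\Delta_l\|$, uniformly over $\mathcal F_j$.

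Take the Euclidean norm over $j$ and then the $L^2$ norm. The total change is at most $C\chi\big(1+\sum_l(\mathbb E\|\Delta_l\|^2)^{1/2}\big)$. Its square is at most $C\chi^2(1+q\sum_l\mathbb E\|\Delta_l\|^2)$. The lemma follows because $\chi^2\le1/N_B=1/(qN_b)$. ∎

**Lemma 4.** *On every sample path,*

$$J(\theta_{n+1})-J(\theta_n)\ge\|\Delta_n\|^2-\mathcal E_n^2/4,\tag{6}$$

$$\mathrm{ex}(\theta_{n+1})\le C\kappa\,(\|\Delta_n\|+\mathcal E_n+\tau).\tag{7}$$

*Proof.* Write $\theta=\theta_n$ and $\theta'=\theta_{n+1}$, and drop the index $n$. The search ensures $\Phi_j(\theta'^j)\ge0$. Lemma 1(a) and Cauchy–Schwarz give

$$J(\theta')-J(\theta)\ge19\|\Delta\|^2-\mathcal E\|\Delta\|-17\|\Delta\|^2,$$

which implies (6).

By Lemma 2, (7) follows if, for all $\|v\|\le\rho$,

$$J(\theta'+v)-J(\theta')\le C\rho(\|\Delta\|+\mathcal E+\tau).\tag{8}$$

If $\|\Delta\|\ge1$, this follows from Lemma 1(c). Otherwise every block stopped because no candidate improved $\Phi_j$ by more than $\tau\rho/p$.

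*Exhaustive rule.* Round $v$ toward zero to $\bar v\in h\mathbb Z^p$. Then $\|\bar v\|\le\rho$ and $\|v-\bar v\|\le\tau\rho$. Put $\varphi_j=f_j(\theta'^j+\bar v^j)-f_j(\theta'^j)$. Each $\bar v^j$ is a candidate, so

$$\sum_j\hat Q_j(\varphi_j)\le\tau\rho+38\rho\|\Delta\|+19\rho^2.$$

Replacing $\hat Q_j$ by $Q_{j,\theta}$ costs at most $\rho\mathcal E$. Replacing $Q_{j,\theta}$ by $Q_{j,\theta'}$ costs at most $32\rho\|\Delta\|$, by Lemma 1(b). Passing to $J(\theta'+v)-J(\theta')$ costs at most $17\rho^2+5\tau\rho$, by Lemma 1(a) and (c). Since $\rho\le\tau$, this proves (8).

*Gradient rule.* Define the remainder

$$R_j(y)=f_j(\theta'^j+y)-f_j(\theta'^j)-\langle\psi_j(\theta'^j),y\rangle.$$

For $\|y\|\le\rho$, the function $R_j(y)/(2\rho)$ is $j$-admissible. Since $|\mathrm{Adv}|\le2$, Condition S gives

$$|Q_{j,\theta'}(R_j(y))|\le2HL_\psi\rho^{1+\beta}\le\tau\rho/p.\tag{9}$$

Let $g^j$ and $y^j$ be the final search gradient and candidate of block $j$. The rounding error is at most $\tau\rho\le\rho/2$, so $\langle g^j,y^j\rangle\ge\rho\|g^j\|/2$. The stopping condition reads

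$$\langle g^j,y^j\rangle+\hat Q_j(R_j(y^j))-19\|y^j\|^2\le\tau\rho/p.$$

The net gives $\|(\hat Q_j-Q_{j,\theta})(\psi_j(\theta'^j))\|\le2\mathcal E_j$, and hence $|(\hat Q_j-Q_{j,\theta})(R_j(y^j))|\le3\rho\mathcal E_j$. Combining these facts with (9) and $\rho\le\tau/p$,

$$\tfrac12\rho\|g^j\|\le21\tau\rho/p+3\rho\mathcal E_j+|(Q_{j,\theta}-Q_{j,\theta'})(R_j(y^j))|.$$

Taking the Euclidean norm over $j$ and using Lemma 1(b) yields $\|g\|\le42\tau+6\mathcal E+128\|\Delta\|$.

Let $\bar g^j=Q_{j,\theta'}(\psi_j(\theta'^j))$. The net bound and Lemma 1(b) give $\|\bar g-g\|\le2\mathcal E+70\|\Delta\|$. Finally, Lemma 1(a) and (9) give $J(\theta'+v)-J(\theta')\le\rho\|\bar g\|+\tau\rho+17\rho^2$. This proves (8). ∎

**Progress in one stage.** Put

$$e_n=\mathbb E\,\mathrm{ex}(\theta_n),\qquad S_n=\sum_{l<n}\mathbb E\|\Delta_l\|^2,\qquad U_n=\sum_{l<n}\mathbb E\,\mathcal E_l^2.$$

Suppose $e_0\le\eta$. This holds in the first stage, where $\eta=2$, because $|J|\le1$. We show that $e_T\le\eta/2$.

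When Lemma 3 is summed over time, each $\Delta_l$ occurs at most $q$ times. Since $T\le2C_0\kappa^2/\eta$, there is an absolute constant $C_1$ such that, for $n\le T$,

$$U_n\le CD\Big(\frac T{N_B}+\frac{qS_n}{N_b}\Big)\le\frac{C_1}{C_0}(\eta+S_n).$$

Take $C_0\ge C_1$. Summing (6) gives

$$e_n\le\eta-S_n+U_n/4\le\tfrac54\eta-\tfrac34S_n.\tag{10}$$

If $S_T\ge\eta$, then (10) gives $e_T\le\eta/2$.

If $S_T<\eta$, then $U_T\le2C_1\eta/C_0\le2\eta$. By (6), $e_T\le e_n+U_T/4$ for every $n$. Average over $n=1,\dots,T$ and apply (7) and Jensen's inequality:

$$e_T\le\frac{U_T}4+C\kappa\Big(\sqrt{S_T/T}+\sqrt{U_T/T}+\tau\Big)\le\frac{C\eta}{\sqrt{C_0}}.$$

This is at most $\eta/2$ for large $C_0$. By induction, (10) holds in every stage.

**Counting resources.** The number of updates through the stage of level $\eta$ is at most $4C_0\kappa^2/\eta$. Together with (10), this proves the bound for every $N_T$.

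A stage uses at most $\lceil T/q\rceil N_B+2TN_b\le4TN_b=O(\kappa^3D/\eta^2)$ episodes. Stop after the stage with $\eta\in(\epsilon,2\epsilon]$. Then $D=O(d\iota)$ in every stage, and a geometric sum gives the episode count. The bound on $G$ follows from its definition.

At every visited point, $\Phi_j\le2(\mathcal E_{j,n}+5)$, because $|Q_{j,\theta}(\varphi)|\le5$ for admissible $\varphi$. So a search makes at most $2p(\mathcal E_{j,n}+5)/(\tau\rho)$ moves. Lemma 3 and $\|\Delta_l\|^2\le4p$ give $\mathbb E\mathcal E_n^2\le Cp$. Under the gradient rule, each move takes a constant number of passes over at most $3N_B$ stored episodes. Their total length has second moment $O(N_B^2H^2)$, so Cauchy–Schwarz gives polynomial expected work. ∎

## Appendix B: Proof of Theorem 2

**1) The Landscape.** Choose a set $\mathcal V$ of at least $e^{d/16}$ unit vectors with pairwise inner products at most $1/2$. Random normalized sign vectors give such a set, since each pair fails with probability at most $e^{-d/8}$. Let $Z\subset\mathbb R^d$ be a maximal set with pairwise distances at least $1$. For $v\in\mathcal V$, define

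$$F_v(y)=20\langle v,y\rangle-18\|y\|-4\|y\|^2,\qquad b_v(\theta)=\sum_{z\in Z}\max\{F_v(\theta-z),0\},$$

$$b_0(\theta)=\operatorname{dist}(\theta,Z)\le1,\qquad g_v=\tfrac1{16}+b_0-b_v.$$

If $y\ne0$ and $F_v(y)\ge0$, then $\|y\|\le1/2$ and $\langle v,y\rangle>0.9\|y\|$. At most one $v$ satisfies the last inequality, because $\|v+v'\|\le\sqrt3<1.8$ for distinct $v,v'$. Thus the sets $\{F_v(\cdot-z)>0\}$ are pairwise disjoint over $(v,z)$.

Each $b_v$ takes values in $[0,1/4]$ and is $42$-Lipschitz, so $g_v$ is $43$-Lipschitz. All these functions have one-sided directional derivatives.

For every $z\in Z$,

$$g_v(z+y)\le19(\|y\|-\langle v,y\rangle)+4\|y-v/8\|^2,\tag{11}$$

with equality if $F_v(y)>0$ or $y=0$. Where $b_v=0$, we have $g_v\ge1/16$. It follows that $\min g_v=0$.

We claim that every $\theta$ has a direction $u$ with

$$g_v'(\theta;u)=-g_v(\theta),\qquad\|u\|^2\le2g_v(\theta).\tag{12}$$

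If $\theta=z+y$ with $F_v(y)>0$ or $y=0$, take $u=v/8-y$. The right side of (11) is convex and vanishes at $v/8$. So $g_v'(\theta;u)\le-g_v(\theta)$, and also $4\|u\|^2\le g_v(\theta)$.

Otherwise $b_v(\theta)=0$ and $\theta\notin Z$. Take $u$ of length $g_v(\theta)\le17/16$, pointing to a nearest point of $Z$. Since $b_v\ge0$, again $g_v'(\theta;u)\le-g_v(\theta)$. In both cases, shrinking $u$ gives (12).

**2) The Actor.** Let $C_2=15000$ and $\Lambda=2C_2$. The actor ignores the state and has two types of action.

- With probability $1-\Lambda^{-2}$, it draws $a=(a_0,(a_v)_{v\in\mathcal V})\in\{\pm1\}^{1+|\mathcal V|}$, with conditional probability
$$2^{-1-|\mathcal V|}\Big(1+\tfrac12\Big(\sum_va_vb_v(\theta)-a_0b_0(\theta)\Big)\Big).$$
- With probability $\Lambda^{-2}$, it draws $v'\in\mathcal V$ uniformly. It then plays $(v',+)$ with probability $\frac12e^{-\Lambda g_{v'}(\theta)}$, and $(v',-)$ otherwise.

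The outer bracket above is at least $3/8$. The signed sum $\sum_va_vb_v$ is $84$-Lipschitz, being a difference of two maxima. Hence the log-probabilities are $114$-Lipschitz for the first type and $43\Lambda$-Lipschitz for the second. Assumption 2 holds with $M_g=43\Lambda$, and

$$\|w\|^2\le P(w):=\mathbb E_{\pi_\theta}[\ell'_\theta(w)^2]+\|w\|^2\le C_2\|w\|^2.$$

**3) The Environments.** The states are $\pm1$, the initial state is $1$, and the reward equals the state. In environment $v$, the next state has mean $\delta\mu_v(a)$, where $\delta=100\epsilon$.

For actions of the first type, $\mu_v(a)=a_0+a_v-1/32$. For all actions of the second type, $\mu_v(a)=\vartheta$, where $\vartheta\in\{0,463\Lambda\}$ is chosen below. These are valid transitions when $c_0$ is small.

Given the first type, $\mu_v$ has mean $-g_v/2$. Put $c=\delta(1-\Lambda^{-2})/2$, and let $\pi^*$ always play $a^*=(v,+)$. Since $J=1+\delta\,\mathbb E_\pi\mu_v$ and $\mathrm{Adv}=\frac\delta2(\mu_v-\mathbb E_\pi\mu_v)$,

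$$J(\pi^*)-J(\theta)=cg_v(\theta)+2c\vartheta,\qquad\mathrm{Adv}_\theta(s,a^*)=c\vartheta+\tfrac c2g_v(\theta).$$

At $a^*$ we also have $\ell'_\theta(w)=-\Lambda g_v'(\theta;w)=(\Lambda/c)J'(\theta;w)$.

*First subclass.* Take $\vartheta=0$ and $w=cu/(2\Lambda)$, with $u$ from (12). Then $\ell'_\theta(w)=\mathrm{Adv}_\theta$ at $a^*$, and $J'(\theta;w)=c^2g_v/(2\Lambda)\ge2\|w\|^2$. Assumption 4 holds with $\epsilon_{\rm bias}=0$, and $J(\pi^*)=\max_\theta J(\theta)$.

*Second subclass.* Take $\vartheta=463\Lambda$, so that $\pi^*$ is optimal. A ridge direction $w$ minimizes $P(w)-J'(\theta;w)$. By (3), the minimum equals $-J'(\theta;w)/2$. Comparing with $cu/(4C_2)$ gives $J'(\theta;w)\ge c^2g_v/(2\Lambda)$.

In the other direction, $2\|w\|^2\le J'(\theta;w)\le43c\|w\|$ gives $J'(\theta;w)\le925c^2$. At $a^*$, therefore, $cg_v/2\le\ell'_\theta(w)\le925\Lambda c$, and so $|\mathrm{Adv}_\theta-\ell'_\theta(w)|\le c\vartheta$. Assumption 4 holds with $\epsilon_{\rm bias}=(c\vartheta)^2$.

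In both subclasses, $J(\pi^*)-J(\theta)-H\sqrt{\epsilon_{\rm bias}}=cg_v(\theta)$. Since $c>32\epsilon$, Markov's inequality shows that a successful algorithm has $b_v(\hat\theta)>0$ with probability greater than $1/2$. Such an output identifies $v$.

**4) Episodes.** Draw $v$ uniformly from $\mathcal V$. The actor is the same for all $v$. Each transition has Kullback–Leibler divergence at most $(463\Lambda\delta)^2$ from a fair sign, and $N$ episodes contain $2N$ steps in expectation.

By the chain rule, the mutual information between $v$ and the transcript is at most $2N(463\Lambda\delta)^2$. By Fano's inequality, it is at least $\frac12\log|\mathcal V|-\log2\ge d/64$. This proves the first claim.

**5) Actor Queries.** Draw $v$ uniformly again, but build the instance with $\{v\}$ in place of $\mathcal V$. Label the actions without reference to $v$. The environment is now the same for all $v$.

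Compare the actor with the one obtained by setting $b_v\equiv0$. Queries outside the closure of $\{b_v>0\}$ receive the same answer from both. So do queries in $Z$: the values agree, and neither Jacobian exists, because $b_0$ is a linear function of $\pi_\theta$ and has a kink there.

A point outside $Z$ lies within distance $1/2$ of at most two points of $Z$. It therefore belongs to the closure of $\{b_v>0\}$ for at most two choices of $v$.

Fix the algorithm's randomness and run it against the actor with $b_v\equiv0$. Its $N$ queries can detect at most $2N$ choices of $v$, and its output succeeds for at most one more. Hence $(2N+1)/|\mathcal V|>1/2$, which proves the second claim. ∎

## References

[1] M. S. Oh, Z. Zhang, A. Velasquez, N. D. Bastian, J. Liu. Foundation model-aided multi-agent reinforcement learning for wireless random access network optimization. MobiHoc 2026. arXiv:2610.07550.

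[2] Z. Zhang, M. S. Oh, F. Hairi, Z. Luo, A. Velasquez, J. Liu. Finite-time global optimality convergence in deep neural actor-critic methods for decentralized multi-agent reinforcement learning. ICML 2025.

[3] W. Wang, Z. Zhang, J. Huang, J. Liu. Localized deep neural actor-critic for decentralized multi-agent reinforcement learning: finite-time global convergence guarantees. arXiv:2612.33575.

[4] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR, 2021.

[5] I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. ICML 2023.

[6] W. U. Mondal, V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. AISTATS 2024.

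[7] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.

[8] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS 2022.

[9] M. S. Zhang, M. Erdogdu, A. Garg. Convergence and optimality of policy gradient methods in weakly smooth settings. arXiv:2111.00185.

[10] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

[11] S. Vaswani et al. A general class of surrogate functions for stable and efficient reinforcement learning. AISTATS 2022.

[12] N. Agarwal, B. Bullins, K. Singh. Variance-reduced conservative policy iteration. arXiv:2212.06283.

[13] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč, SARAH, ICML 2017; C. Fang, C. J. Li, Z. Lin, T. Zhang, SPIDER, NeurIPS 2018.

[14] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH 1995.

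[15] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.

[16] I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.

[17] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
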